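# Searching for a Hidden Markov Anomaly with Unknown Dynamics: The Exact Price of Adaptation for Weak, Rare Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes is anomalous, and $K$ of them can be probed at a time. A hidden two-state Markov chain switches the anomalous process between the normal distribution $f$ and an abnormal distribution $g$. We study the search when neither $g$ nor the transition matrix is known.

We let $M/K\to\infty$ and take the abnormal bursts to be rare. The distribution $g$ belongs to a list of weak signals $g_1,\dots,g_J$, strongest first, whose divergences from $f$ decay as distinct powers of $M/K$. An average burst carries $(M/K)^b$ nats, with $0<b<1$ unknown. Efficiency is measured against an oracle that knows all parameters and all hidden states. We prove that a continuous efficiency profile $e_j(b)$ can be approached by a single strategy if and only if
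$$e_1(b_1)+\dots+e_J(b_J)\le1\qquad\text{whenever } b_1\ge\dots\ge b_J .$$
For generic uncertainty sets, the best worst-case slowdown is therefore an integer, the width of a partial order. It is approached by a deterministic algorithm that nests sequential tests in a tree. For a continuum of strengths in an exponential family, with burst length a power of the strength, we prove a related separation between doubly logarithmic and nearly logarithmic slowdown.

## I. Introduction

Faults and intrusions are often intermittent. A monitor that can inspect only a few components at a time must look at the right component while it is misbehaving, and must stay long enough to notice. How long to stay and how soon to return depend on the strength and duration of the anomaly, which are seldom known in advance.

We work in the model of Citron, Cohen and Zhao [1]. There are $M$ *cells*, one of which is the *target*. Normal cells produce i.i.d. observations from $f$. The target produces observations from $f$ or $g$ according to a hidden Markov chain that evolves whether or not the target is probed. A sojourn in the abnormal state is a *burst*. We ask how much longer the search must take when $g$ and the chain are unknown.

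### A. Searching for Anomalies with Unknown Parameters

Active hypothesis testing goes back to Chernoff [2]. Cohen and Zhao [3] gave a deterministic, asymptotically optimal search policy for i.i.d. cells. The ADHM algorithm of [1] treats a hidden Markov target. It uses $g$ and the transition matrix, and its analysis also assumes an oracle for the distribution of the hidden state.

Unknown parameters were studied for i.i.d. cells in [4], [5], and for restless Markov arms with observed states in [6]. These works fix the number of cells and let the error probability vanish. The target is then located early, its parameters can be learned, and almost all the time is spent on confirmation.

With many cells, almost all the time is spent before the target has been noticed. Its parameters cannot be learned first, so one probing schedule must serve all candidate anomalies. The question becomes which candidates can share the same observations.

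### B. Main Results

We answer this question exactly for rare bursts and a finite list of weak signals with polynomially separated strengths. Section II states the regime. The deciding quantity is the *evidence per burst*, the divergence per observation times the mean burst length.

1. If the weaker of two candidates has less evidence per burst, their efficiencies sum to at most one under every strategy. The same holds for any family of pairwise conflicting candidates.
2. There is no other constraint (Theorem 1). In particular, if evidence per burst increases as the signal weakens, one strategy comes arbitrarily close to the oracle for all candidates at once, including the leading constant. We call it *Nested Visit Search* (NVS).
3. For generic uncertainty sets, the minimax slowdown equals the size of the largest conflicting family (Corollary 1).
4. The distinction persists for a continuum of strengths in an exponential family, when burst length is a power of strength (Theorem 2).

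### C. Other Related Work

Running a sequential test on each visited process is the basis of quickest search over an infinite supply of i.i.d. sequences [7], [8]. The closest work on adaptation is that of Jamieson, Haas and Recht [9]. They find a rare biased coin of unknown bias and frequency with a sample size that is optimal up to logarithmic factors. Dividing effort among unknown scales also underlies universal restart strategies [10]. In these models a sequence does not change while it waits, so the timing of observations plays no role. Timing is the source of the order structure found here. Castro and Tánczos [11] study adaptive detection of a sparse signal whose support evolves in time.

We borrow several tools. Each node of NVS runs a form of deficit round robin [12], arranged hierarchically as in [13]. The decomposition of a profile into trees is a planar, weighted form of Dilworth's theorem [14]. The converse truncates likelihood ratios, as is customary in sparse detection [15].

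### D. Organization

Section II gives the model. Section III presents the algorithm and the theorems, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

The target is uniformly distributed over the $M$ cells. Its hidden chain is stationary, moves from state 0 to state 1 with probability $\alpha$, and moves back with probability $\beta$. Given the states, observations are independent. They follow $g$ at the target in state 1, and the known distribution $f$ otherwise. The mean burst length is $1/\beta$, and the duty cycle is $\pi=\alpha/(\alpha+\beta)$.

A strategy $\Gamma$, possibly randomized, probes at most $K$ cells per time slot, stops at time $\tau$, and declares a cell. As in [1], its Bayes risk is
$$R=P_e+c\,\mathbf E\tau ,$$
where $P_e$ is the error probability. Put
$$L=M/K,\qquad \lambda=\log(M/c).$$
All limits are taken along a sequence of problems with $L\to\infty$ and $\lambda=L^{o(1)}$.

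Assume that $f$ and $g$ are mutually absolutely continuous. For $Y\sim f$ let $X=g(Y)/f(Y)$, and let $F(x)=x-1-\log x$. Then $D:=D(f\|g)=\mathbf E_fF(X)$. We call $g$ a *weak signal* if
$$D\to0,\qquad \mathbf E_f\big[F(X);\,|X-1|>x\big]=o(D)\quad\text{for every }x>0. \tag{1}$$

The main example is an exponential family
$$g_\mu=f\,e^{\mu\xi-\psi(\mu)},\qquad \mu\downarrow0, \tag{2}$$
where $\xi(Y)$ has mean zero, variance one and a finite exponential moment near zero under $f$. Here $D=\psi(\mu)\sim\mu^2/2$, and
$$\mathbf E_f(X-1)^2=O(D),\qquad \mathbf E_f(X-1)^4+\mathbf E_fF(X)^2=O(D^2). \tag{3}$$
By Cauchy–Schwarz, the expectation in (1) is then $O(D^{3/2})$. This covers small changes of parameter in Gaussian, exponential and geometric observations.

The strategy knows that $g$ is one of $J$ weak signals $g_1,\dots,g_J$, where $J$ is fixed and
$$D_j=L^{-a_j+o(1)},\qquad 0<a_1<\dots<a_J .$$
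We assume $c\le L^{-a_J-2}$. The strategy does not know $j$, $\alpha$ or $\beta$. An anomaly has *type* $(j,b)$, with $0<b<1$, if
$$g=g_j,\qquad D_j/\beta=L^{b+o(1)},\qquad \pi\lambda^2\to0 .$$
The condition $b>0$ makes a single burst sufficient to identify the target. The condition $b<1$ makes a burst too short for all cells to be tested during it.

Our benchmark is
$$T^*=\frac{L}{\pi D}.$$
Theorems 1 and 3 together show that $cT^*$ is, to first order, the optimal risk of a fully informed oracle whenever $cT^*\to0$.

**Definition 1.** The *efficiency* $\mathcal E_j(b)$ of a strategy is the infimum of $\liminf cT^*/R$ over all sequences of anomalies of type $(j,b)$. A profile $(e_j(b))$ is *attainable* if, for every $\epsilon>0$, some strategy has $\mathcal E_j(b)\ge e_j(b)-\epsilon$ for all $j$ and all $0<b<1$.

## III. The Nested Visit Search (NVS) Algorithm

Split the cells into $K$ groups of at most $\lceil L\rceil$ cells, and give each group one probe. The cells of a group are placed at the leaves of a *tree* with levels $1,\dots,r$, where level 1 is the root. Each node at level $i$ has $d_i$ children and tests for a design distribution $\hat g_i$, with divergence $\hat D_i=D(f\|\hat g_i)$. We require
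$$\hat D_1\to0,\quad \hat D_{i+1}\le \hat D_i/\lambda^2,\quad d_i\ge\lambda^2,\quad L\le d_1\cdots d_r\le(1+o(1))L. \tag{4}$$
In particular, $r\le\lambda$. Fix a small $\eta>0$ and set
$$q_i=\lceil\eta^2/\hat D_i\rceil,\quad k_i=\lceil5\lambda/\hat D_i\rceil,\quad Q_i=2k_i,\quad h_i=\lceil d_i/\lambda^2\rceil,\quad s_i=d_1\cdots d_{i-1}.$$

### A. The NVS Algorithm

Every node and leaf has a *clock*, which counts the slots routed through it. A level-$i$ node works in rounds $\ell=1,2,\dots$. In round $\ell$ it goes through its children in order and makes one *visit* to each child whose clock is below $\ell q_i$. It then makes $h_i$ idle visits. Algorithm 1 determines how long a visit lasts.

**Algorithm 1 (one slot of one tree).**

1. Follow the current visits down from the root, advancing the clocks on the path. If the path reaches a cell, probe it. If it reaches an idle visit or an unused leaf, the slot is *blank*.
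2. If a cell was probed, each level-$i$ node on the path updates the likelihood ratio $\Lambda$ of $\hat g_i$ against $f$ for its current visit. If some $\Lambda\ge M/c$, stop and declare that cell.
3. Call a level-$i$ visit *ripe* if it has at least $q_i$ slots and one of the following holds: it is blank; its $\Lambda$ has at some time been at most $e^{-\eta}$; or it has at least $k_i$ slots.
4. End the root's visit if it is ripe. Going down the path, end a node's visit if it is ripe and its parent's visit has just ended. Each new visit starts with $\Lambda=1$.

By step 4, the path below a node does not change during that node's visit. Each visit is therefore entirely blank or observes a single cell. A level-$i$ visit consists of whole level-$(i-1)$ visits that are spread out in time.

NVS shares time equally among $n\le\lambda$ trees. A phase that begins at time $t$ has $n$ segments of length $\Delta=\lfloor\eta t/n\rfloor+1$, one for each tree. In its segment, a tree starts afresh and retains only the levels with $LQ_i\le\eta\Delta$. If $r'$ is the last retained level, its arity is replaced by $d_{r'}\cdots d_r$. If no level is retained, the probe idles.

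**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) Every strategy satisfies $\sum_j\mathcal E_j(b_j)\le1$ whenever $1>b_1>\dots>b_J>0$.*

*(b) A profile of continuous functions $e_j:[0,1]\to[0,\infty)$ is attainable if and only if*
$$\sum_{j=1}^Je_j(b_j)\le1\qquad\text{for all }1\ge b_1\ge\dots\ge b_J\ge0. \tag{5}$$
*In that case it is attainable by NVS.*

Order the types by $(i,b)\preceq(j,b')$ if $i\le j$ and $b\le b'$. Part (a) says that efficiencies sum to at most one on every antichain.

**Corollary 1.** *Suppose it is known that $b\in\Theta_j$ when $g=g_j$. Let each $\Theta_j\subset(0,1)$ be a nonempty finite union of closed intervals or points, with no endpoint shared by two different $j$. Let $w$ be the size of the largest antichain among these types. Then*
$$\inf_\Gamma\ \sup_{j,\ b\in\Theta_j}\ \frac1{\mathcal E_j(b)}=w .$$
*If $b$ is unrestricted in $(0,1)$, the value is $J$.*

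The idea is as follows. Within a stretch of length $1/\beta$, a cell that is probed at all should receive about $1/D$ observations. Far fewer cannot reveal a burst, and far more are redundant. Catching a weak signal thus requires probing a cell at density at least $D/\beta$. This density oversamples any stronger signal that has more evidence per burst. If the stronger signal has less evidence per burst, a visit for the weak signal can be assembled from well-spaced visits for the strong one. Every observation then serves both tests.

### B. NVS for a Continuum of Signal Strengths

Now replace the finite list by the family (2). Fix $0<a'<a''$ and an affine function $b:[a',a'']\to(0,1)$. Assume $c\le L^{-a''-2}$. Let $\mathcal U$ be the set of anomalies with
$$\mu=L^{-a/2},\qquad \beta=L^{-a-b(a)},\qquad a\in[a',a''],\qquad 0<\pi\le\lambda^{-3},$$
and let $\mathcal P_L=\inf_\Gamma\sup_{\mathcal U}R/(cT^*)$.

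**Theorem 2.** *If $b(\cdot)$ is strictly increasing, then $\mathcal P_L=O(\log\log(M/c))$, and NVS achieves this bound. If $b(\cdot)$ is strictly decreasing, then $\mathcal P_L=\Omega(\log L/\log\log L)$.*

When $M/c$ is polynomial in $L$, the first bound is $O(\log\log L)$.

### C. Comparison with Oracle Methods

The oracle of [1] supplies the distribution of the hidden state. Our benchmark applies even to an oracle that supplies the state itself.

**Theorem 3.** *Suppose $cT^*\to0$. A strategy that knows $g$, $\alpha$, $\beta$ and the whole hidden state sequence, but not the location of the target, satisfies $\liminf R/(cT^*)\ge1$.*

Take $J=1$ in Theorem 1. In our regime, when $g$ is known, neither the transition matrix nor the state oracle improves the first-order risk. For $J>1$, dividing time equally among $J$ tuned searches guarantees a slowdown of $J$. NVS reduces this to $w$.

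## IV. Examples

These examples are consequences of Corollary 1. We report no simulations.

*Two candidates.* Let $K=1$, $D_1=M^{-0.1}$ and $D_2=M^{-0.5}$. If the mean burst lengths are $M^{0.3}$ and $M^{1.1}$, then $(b_1,b_2)=(0.2,0.6)$ and the slowdown is 1. One tree with arities about $M^{0.4}$ and $M^{0.6}$ suffices. If the burst lengths are $M^{0.8}$ and $M^{0.9}$, then $(b_1,b_2)=(0.7,0.4)$ and the slowdown is 2.

*A common burst length.* If all candidates have the same $\beta$, then $b_j$ decreases in $j$. The slowdown is $J$, even when $\beta$ is known.

*A random list.* Let $\Theta_j=\{b_j\}$, with the $b_j$ independent and uniform on $(0,1)$. The slowdown is the length of the longest decreasing subsequence of a random permutation. Its ratio to $2\sqrt J$ tends to one in probability as $J\to\infty$ [16], [17].

## V. Conclusion

For weak, rare bursts with separated strengths, the cost of not knowing a hidden Markov anomaly is determined by a partial order on strength and evidence per burst. Candidates on a chain can share all observations, while candidates on an antichain must divide them.

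The results are asymptotic. The algorithm needs its scales to be separated by powers of $\log(M/c)$, so convergence may be slow. We have not treated strong signals, exact constants for candidates of comparable strength, or $b\notin(0,1)$. The optimality of ADHM for fixed $M$ is a separate question that we do not address.

## VI. Appendix

Estimates hold for all sufficiently large $L$, with $\eta$ fixed. The letter $C$ denotes constants that do not depend on $L$ or $\eta$.

### A. Analysis of NVS

Put $Q_0=1$. By (4), $\sum_{i'<i}Q_{i'}=o(q_i)$, uniformly in $i$. A ripe visit ends when the parent's current visit does. By induction, a complete level-$i$ visit has between $q_i$ and $k_i+Q_{i-1}\le Q_i$ slots, and a blank one has at most $2q_i$.

**Lemma 1.** *In an uninterrupted run of a tree, whatever the observations:*

1. *a level-$i$ visit spans at most $2s_iQ_i$ time slots;*
2. *successive level-$i$ visits to the same cell are separated by at least $s_{i+1}q_i/(2\lambda^2)$ time slots;*
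3. *in the first $\Delta$ slots, each cell is probed at least $(1-o(1))\Delta/L-5Q_r$ times.*

*Proof.* Fix a node and drop the level index. By induction on $\ell$, each child's clock lies in $[\ell q,\ell q+Q]$ at the end of round $\ell$. During that round it lies in $[(\ell-1)q,\ell q+Q]$.

Consider a time interval that starts in round $\ell$ and ends in round $\ell'$. Each child's clock increases by an amount between $(\ell'-\ell-1)q-Q$ and $(\ell'-\ell+1)q+Q$. Idle visits use at most $2(\ell'-\ell+1)hq$ slots. Let $u$ and $u'$ be the clock increments of the node and of any one child. Then
$$d(u'-4Q)\le u\le(d+2h)(u'+4Q).$$

The root's clock is real time. Suppose a level-$i$ clock gains $u$ over $t$ time slots, where leaves have level $r+1$. Iterating the last display gives
$$s_i\Big(u-4\sum_{i'<i}Q_{i'}\Big)\le t\le\gamma s_i\Big(u+4\sum_{i'<i}Q_{i'}\Big), \tag{6}$$
where $\gamma=\prod_i(1+2h_i/d_i)\le(1+4/\lambda^2)^\lambda\to1$.

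The upper bound in (6) gives claims 1 and 3. Two level-$i$ visits to the same cell are made by the same node in different rounds. Between them the node makes at least $h_i$ idle visits, so $u\ge h_iq_i$. The lower bound in (6) gives claim 2. ∎

Say that level $i$ of a tree *matches* $\beta$ if
$$\lambda^2s_i\le \hat D_i/\beta\le s_{i+1}/\lambda^3. \tag{7}$$
Dropping later levels, as NVS does in short segments, preserves (7).

**Lemma 2.** *Let $\hat g$ be a weak signal with divergence $\hat D$, and let $\pi\lambda^2\to0$. Suppose $n'\ge1$ of the $n$ trees have a level that is designed for $\hat g$ and matches $\beta$. Suppose either that $g=\hat g$, or that $\hat g=g_{\hat\mu}$ and $g=g_\mu$ in (2) with $\mu\ge\hat\mu>0$. Then NVS satisfies*
$$R\le(1+C\eta+o(1))\,\frac n{n'}\,\frac{cL}{\pi\hat D}.$$

*Proof.* **Step 1: The test within a visit.** Let $\Lambda_t$ be the likelihood ratio of $\hat g$ against $f$ after $t$ observations, with factors $X_1,X_2,\dots$. Let $\sigma=\min\{t:\Lambda_t\le e^{-\eta}\}$. For any $x>0$,
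$$-\log\Lambda_{\sigma\wedge t}\le\eta+x+\sum_{u\le\sigma\wedge t}(-\log X_u)\mathbf 1\{X_u<e^{-x}\}.$$
On $\{X<e^{-x}\}$, $-\log X$ is at most a constant multiple of $F(X)$, so each summand has mean $o(\hat D)$ by (1). Wald's identity, followed by $t\to\infty$ and $x\downarrow0$, yields
$$\hat D\,\mathbf E_f\sigma\le\eta+o(1). \tag{8}$$

By change of measure, $\mathbf P_{\hat g}(\sigma<\infty)\le e^{-\eta}$. Also, $\frac12(\sqrt x-1)^2/F(x)\to\frac14$ as $x\to1$. Hence (1) gives
$$1-\mathbf E_f\sqrt X=\tfrac12\mathbf E_f(\sqrt X-1)^2\ge\hat D/5.$$
For $k=\lceil5\lambda/\hat D\rceil$, Markov's inequality gives $\mathbf P_{\hat g}(\Lambda_k<e^\lambda)\le e^{\lambda/2}(\mathbf E_f\sqrt X)^k\le e^{-\lambda/2}$. Therefore
$$\mathbf P_g(\sigma>k,\ \Lambda_k\ge M/c)\ge1-e^{-\eta}-o(1). \tag{9}$$
This also holds when $\mu\ge\hat\mu$, because the event is increasing in each $\xi(Y_t)$ and $\xi$ is stochastically increasing in $\mu$.

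**Step 2: Visits to the target.** Run the schedule without stopping. Consider the visits to the target at the matching level $i$ of the $n'$ trees. Call such a visit *regular* if it is not the first in its segment and starts at least $2s_iQ_i$ slots before the segment ends. Regularity is known when the visit starts. Call a regular visit *successful* if the event in (9) occurs in it. NVS stops no later than the end of the first successful visit.

Condition on all observations before a regular visit, and on the hidden chain up to the last probe of the target. By Lemma 1 and (7), the time since that probe is at least $\eta^2\lambda/(2\beta)$. The probability that the visit starts in state 1 therefore lies between $\pi(1-e^{-\eta^2\lambda/2})$ and $\pi+e^{-\eta^2\lambda/2}$.

The visit lies in a window of length $2s_iQ_i=O(1/(\lambda\beta))$. The chain is in state 1 throughout this window with probability at least $(1-o(1))\pi$. By (9), the conditional probability of success is at least
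$$\pi(1-e^{-\eta}-o(1)).$$

Since $\alpha\le2\pi\beta$, the chain is in state 0 throughout the window with probability $1-o(1/\lambda)$. By (8), the conditional mean number of observations in the visit is at most
$$\mathbf E_f\sigma+q_i+Q_{i-1}+o(Q_i/\lambda)\le(\eta+\eta^2+o(1))/\hat D .$$
Let $S$ count the observations in regular visits up to and including the first successful one. The last two bounds give
$$\mathbf ES\le\frac{1+C\eta+o(1)}{\pi\hat D}.$$

**Step 3: From observations to time.** The matching level is retained in every phase that begins at or after time $2nLk/\eta^2$. The first such phase begins at a time
$$t_0=O(L\lambda^2/\hat D)=o\big(L/(\pi\hat D)\big).$$
From then on, Lemma 1 and the retention rule give the target at least $(1-6\eta)\Delta/L$ observations in each segment of one of the $n'$ trees.

By (7), the gap between visits exceeds $2s_iQ_i$. Hence at most two visits per segment are irregular, and they contain at most $2Q_i\le2\eta\Delta/L$ observations. If no success has occurred when a phase ends at time $t\ge t_0$, it follows that
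$$S\ge(1-8\eta)\,\frac{n'}{n}\,\frac{t-t_0}{L}.$$
The next phase ends by time $(1+\eta)t+n$. Thus
$$\tau\le(1+\eta)\Big(t_0+\frac{nLS}{(1-8\eta)n'}\Big)+n .$$

**Step 4: Errors.** By Ville's inequality, a visit to a normal cell reaches $\Lambda\ge M/c$ with conditional probability at most $c/M$. At most $Kr$ visits begin in each slot. Hence $P_e\le(\lambda/L)\,c\,\mathbf E\tau=o(c\,\mathbf E\tau)$. Together with Steps 2 and 3, this proves the lemma. ∎

### B. Bounds for Arbitrary Strategies

Fix an anomaly with $\kappa=\alpha+\beta\le1$. Its chain can be generated as follows. Slot 1 is a renewal, and each later slot is independently a renewal with probability $\kappa$. Renewals cut time into blocks, and each block is independently in state 1 with probability $\pi$.

A *tape* $v$ is a pair consisting of a cell and a block. It carries an i.i.d. sequence, and probing that cell during that block reads the next entry. Let $N_v$ be the number of entries read by time $t\wedge\tau$. Let $\Lambda_v(u)$ be the likelihood ratio of $g$ against $f$ for the first $u$ entries.

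Under $\mathbf P_0$, all tapes have law $f$. We use two facts about $\mathbf P_0$:

- The probing pattern is independent of the renewals, because the strategy does not see them.
- Given the renewals, the other tapes and the strategy's randomization, $N_v$ is a bounded stopping time of tape $v$.

**Lemma 3.** *Let $\pi\le\frac12$ and $B>1$. Let $\zeta\ge1$ be a stopping time of a tape such that $\Lambda(u)<B$ for $u<\zeta$. Put $\epsilon_g=\mathbf E_f[F(X);|X-1|>\frac12]/D$ and*
$$H(t)=\frac{\pi}{(1-\pi)M}\sum_v\mathbf E_0\big[\Lambda_v(\zeta_v);\ \zeta_v\le N_v\big].$$
*Then every strategy satisfies*
$$\mathbf P(\tau>t)+P_e\ge e^{-H(t)}-\frac1M-\sqrt{B(6B\pi+\epsilon_g)\,\frac{\pi Dt}{L}} .$$

*Proof.* Let $\mathbf P_m$ be the law when the target is $m$. On the renewals and the data up to time $t\wedge\tau$, its density with respect to $\mathbf P_0$ is $\prod_v(1-\pi+\pi\Lambda_v(N_v))$, where $v$ ranges over the tapes of cell $m$. Over the same tapes, define
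$$Z_m=\prod_v\big(1-\pi+\pi\Lambda_v(N_v\wedge\zeta_v)\big),\qquad H_m=\frac\pi{1-\pi}\sum_v\Lambda_v(\zeta_v)\mathbf 1\{\zeta_v\le N_v\}.$$
Since $1-\pi\ge(1-\pi+\pi x)e^{-\pi x/(1-\pi)}$, the density is at least $Z_me^{-H_m}$.

Let $A_m$ be the event that $m$ is declared by time $t$. Then
$$\mathbf P_m(A_m^c)\ge\mathbf E_0e^{-H_m}-\mathbf P_0(A_m)-\mathbf E_0(1-Z_m)^+ . \tag{10}$$

An observation read before $\zeta_v$ multiplies $Z_m$ by $1+p(X-1)$, where $p=\pi\Lambda_v/(1-\pi+\pi\Lambda_v)\le\min(1,2\pi B)$. Other observations leave $Z_m$ unchanged. So $\mathbf E_0Z_m=1$, and each observation of the first kind adds $\mathbf E_fF(1+p(X-1))$ to the conditional mean of $-\log Z_m$.

If $|X-1|\le\frac12$, then $F(1+p(X-1))\le p^2(X-1)^2\le3p^2F(X)$. In every case it is at most $pF(X)$, by convexity. There are at most $Kt$ observations, so
$$\frac1M\sum_m\mathbf E_0[-\log Z_m]\le2\pi B(6\pi B+\epsilon_g)\,Dt/L .$$
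Pinsker's inequality gives $\mathbf E_0(1-Z_m)^+\le\sqrt{\mathbf E_0[-\log Z_m]/2}$. Now average (10) over $m$, using Jensen's inequality and $\sum_m\mathbf P_0(A_m)\le1$. ∎

The next lemma shows that only tapes with about $1/D$ observations contribute to $H(t)$.

**Lemma 4.** *For each $0<\eta<1$ there are $B>1$ and $0<z_-<z_+<\infty$ with the following property. For every weak signal there is a $\zeta$ as in Lemma 3 such that all bounded stopping times $N$ satisfy*
$$\mathbf E_f[\Lambda(\zeta);\zeta\le N]\le D\,\mathbf E_f\big[N\mathbf 1\{z_-<DN\le z_+\}+C\eta N\big].$$

*Proof.* Put $\theta=1+\eta$ and $G(x)=\theta F(x/\theta)\mathbf 1\{x>\theta\}$. Since $G(x)/x\to1$, we can choose $B$ so that $x\le\theta G(x)$ for $x\ge B$. Let $k=\lceil B/(\eta D)\rceil$ and $\zeta=k\wedge\min\{u:\Lambda(u)\ge B\}$. Then
$$\mathbf E_f[\Lambda(\zeta);\zeta\le N]\le\theta\,\mathbf E_fG(\Lambda(N\wedge\zeta))+B\,\mathbf P_f(N\ge k), \tag{11}$$
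and the last term is at most $\eta D\,\mathbf E_fN$.

The function $\theta F-G$ is convex, so $\mathbf E_fG(xX)-G(x)\le\theta D$ for every $x>0$. For $x\le\sqrt\theta$ we also have
$$\mathbf E_fG(xX)\le\theta\,\mathbf E_f[F(X);X>\sqrt\theta]=o(D).$$
Consequently,
$$\mathbf E_fG(\Lambda(N\wedge\zeta))\le\theta D\sum_{u<k}\mathbf P_f\big(N>u,\ \Lambda(u)>\sqrt\theta\big)+o(D)\,\mathbf E_fN. \tag{12}$$

Since $\mathbf E_fF(\Lambda(N\wedge u))=D\,\mathbf E_f(N\wedge u)$, each probability in (12) is at most $D\,\mathbf E_fN/F(\sqrt\theta)$. Take $z_-=\eta F(\sqrt\theta)$. The terms with $u<z_-/D$ then sum to at most $2\eta\,\mathbf E_fN$.

The remaining terms sum to at most $\mathbf E_f[(N\wedge k)\mathbf 1\{DN>z_-\}]$. With $z_+=2B/\eta^2$, we have $k\le\eta N$ whenever $DN>z_+$. Substituting these bounds into (12) and (11) completes the proof. ∎

Now consider several anomalies, with independent renewal processes under $\mathbf P_0$. For an observation $o$ lying in tape $v$ of anomaly $j$, define
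$$\omega_j(o)=\min\{D_jN_v,\ 1/(D_jN_v)\}\in(0,1].$$

**Lemma 5.** *For $i\ne j$,*
$$\mathbf E_0\sum_o\omega_i(o)\omega_j(o)\le Kt\Big(\frac{D_j}{D_i}+2\,\frac{D_j/\kappa_j}{D_i/\kappa_i}\Big).$$

*Proof.* The total $\omega_i$-weight of any $i$-tape is at most $1/D_i$. A $j$-tape $v$ meets at most $1+r_v$ of the $i$-tapes, where $r_v$ counts the $i$-renewals in its block after the first slot. On $v$ we have $\omega_j\le D_jN_v$. Hence
$$\sum_o\omega_i(o)\omega_j(o)\le\frac{D_j}{D_i}\sum_vN_v(1+r_v).$$
The $j$-block containing a given slot has mean length at most $2/\kappa_j$, so the corresponding $r_v$ has mean at most $2\kappa_i/\kappa_j$. The probing pattern is independent of both renewal processes, and there are at most $Kt$ observations. ∎

### C. Proof of Theorem 1 and Corollary 1

**Step 1: The converse.** Let $b_1>\dots>b_J$. Discard the indices with $\mathcal E_j(b_j)=0$. For the others choose $0<e_j<\mathcal E_j(b_j)$, and put $E=\sum_je_j$. Define anomalies by
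$$\pi_0=L^{-a_J-1/2},\qquad \pi_j=\frac{\pi_0}{e_jD_j},\qquad \beta_j=D_jL^{-b_j}.$$
Anomaly $j$ has type $(j,b_j)$. With $T=L/\pi_0$, its risk is eventually at most $cT\le L^{-1/2}$. Hence, under each of these anomalies, $P_e\to0$ and $\mathbf E\tau\le T$.

Fix $u>0$ and let $t=\lfloor uT\rfloor$. Call an observation *$j$-useful* if its $j$-tape satisfies $z_-<D_jN_v\le z_+$, and let $U_j$ be the number of such observations. A $j$-useful observation has $\omega_j\ge\min(z_-,1/z_+)$.

For $i<j$, both ratios in Lemma 5 tend to zero, because $a_i<a_j$ and $b_i>b_j$. The expected number of observations that are useful for two indices is therefore $o(Kt)$, and
$$\sum_j\mathbf E_0U_j\le(1+o(1))Kt .$$

Apply Lemma 4 to each tape, and use $\pi_jD_jt/L\le u/e_j$. This gives
$$\sum_je_jH_j(t)\le u\,(1+CJ\eta+o(1)).$$
The error terms in Lemma 3 vanish, since $\pi_j\to0$ and $\epsilon_{g_j}\to0$. Write $\mathbf P^{(j)}$ for the law under anomaly $j$. Jensen's inequality with weights $e_j/E$ yields
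$$\liminf\sum_j\frac{e_j}E\,\mathbf P^{(j)}(\tau>uT)\ge e^{-u(1+CJ\eta)/E}.$$

Integrate over $u>0$. Fatou's lemma and $\mathbf E\tau\le T$ give $1\ge E/(1+CJ\eta)$. Letting $\eta\downarrow0$ proves (a). The necessity of (5) follows from (a) by continuity.

**Step 2: Decomposition into trees.** Assume (5). Define $\Phi_0=0$ and
$$\Phi_j(b)=\max_{b\le b'\le1}\{\Phi_{j-1}(b')+e_j(b')\}.$$
These functions are continuous and nonincreasing, and $\Phi_{j-1}+e_j\le\Phi_j\le1$.

Fix an integer $n$. For each $u\in\{1/n,2/n,\dots,1\}$, set $y_0=0$, $y_J=1$, and
$$y_j=\max\{b:\Phi_j(b)\ge u\}\qquad(0<j<J),$$
with $y_j=0$ if the set is empty. Then $y_0\le\dots\le y_J$. Build a tree with one level for each $j$ such that $y_j>y_{j-1}$. That level is designed for $g_j$ and has arity $\lceil L^{y_j-y_{j-1}}\rceil$.

Since $\lambda=L^{o(1)}$, this tree satisfies (4). Its level for $g_j$ matches every anomaly of type $(j,b)$ with $y_{j-1}<b<y_j$.

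**Step 3: Achievability.** If $0<b<1$ and $\Phi_{j-1}(b)<u<\Phi_j(b)$, then $y_{j-1}<b<y_j$, by monotonicity and continuity. At least $ne_j(b)-1$ of the $n$ values of $u$ lie in this range. Lemma 2 therefore gives
$$\mathcal E_j(b)\ge\frac{e_j(b)-1/n}{1+C\eta}.$$
Taking $n$ large and $\eta$ small proves (b).

**Step 4: The corollary.** An antichain has distinct indices $j$ and strictly decreasing values of $b$. It extends to a full strictly decreasing sequence in $(0,1)$, so (a) gives the lower bound $w$.

Any weakly decreasing selection from the sets $\Theta_j$ can be perturbed into a strictly decreasing one. Indeed, in a group of equal values at most one is an endpoint, and the others can move in both directions. So no weakly decreasing selection has $w+1$ terms. By compactness, the same holds for the $x$-neighborhoods of the sets $\Theta_j$, for some $x>0$.

The profile $e_j(b)=w^{-1}(1-\operatorname{dist}(b,\Theta_j)/x)^+$ therefore satisfies (5), which gives the upper bound. For unrestricted $b$, use $e_j\equiv1/J$ and (a). ∎

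### D. Proof of Theorem 2

**Step 1: Increasing $b(\cdot)$.** Put $\rho(\mu)=L^{b(a)}$ for $\mu=L^{-a/2}$. This is proportional to a fixed negative power of $\mu$. Cover the range of $\mu$ by a grid of ratio 2, starting at its lower end.

Split the grid into residue classes modulo $\lceil C\log\lambda\rceil$. For $C$ large, the members $\mu_1>\dots>\mu_r$ of any one class satisfy
$$\hat D_{i+1}\le\hat D_i/\lambda^2,\qquad \rho(\mu_{i+1})\ge\lambda^8\rho(\mu_i).$$

Use one tree for each nonempty class, with level $i$ designed for $g_{\mu_i}$. Set $s'_1=1$, $s'_{i+1}=\lambda^4\rho(\mu_i)$ for $i<r$, and $s'_{r+1}=L$. Let $d_i=\lceil s'_{i+1}/s'_i\rceil$. Each ratio is at least $\lambda^2$ and $r\le\lambda$, so $s_i=(1+o(1))s'_i$ uniformly, and (4) holds.

For any anomaly in $\mathcal U$, some grid point satisfies $\mu_i\le\mu<2\mu_i$. Then $\hat D_i/\beta$ is within a constant factor of $\rho(\mu_i)$, so (7) holds. Lemma 2 gives $R=O(\log\lambda)\,cT^*$ along every sequence of anomalies in $\mathcal U$, and hence uniformly.

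**Step 2: A bound for each tape.** For the converse, take $B=2$ and $\zeta=\lceil1/D\rceil\wedge\min\{u:\Lambda(u)\ge2\}$. Then
$$\mathbf E_f[\Lambda(\zeta);\zeta\le N]\le2\,\mathbf E_f(\Lambda(N\wedge\zeta)-1)^4+2\,\mathbf P_f(DN\ge1).$$
The Burkholder–Rosenthal inequality [18] states that a martingale started at zero, with increments $\Delta_u$, has fourth moment at most
$$C\,\mathbf E\Big(\sum_u\mathbf E[\Delta_u^2\mid\text{past}]\Big)^2+C\sum_u\mathbf E\Delta_u^4 .$$
With (3), this gives $\mathbf E_f[\Lambda(\zeta);\zeta\le N]\le C\,\mathbf E_f\min(DN,1)^2$. Summing over tapes,
$$H_j(t)\le\frac{C\pi_jD_j}{M}\,\mathbf E_0\sum_o\omega_j(o). \tag{13}$$

**Step 3: Decreasing $b(\cdot)$.** Choose exponents $a_1<\dots<a_J$ in $[a',a'']$ with spacing $C\log\log L/\log L$. Then $J$ is of order $\log L/\log\log L$. For $C$ large and $i<j$, both ratios in Lemma 5 are $O(\log^{-2}L)$.

Numbers in $[0,1]$ satisfy $\sum_j\omega_j\le1+\sum_{i<j}\omega_i\omega_j$. Lemma 5 therefore gives
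$$\sum_j\mathbf E_0\sum_o\omega_j(o)\le2Kt. \tag{14}$$

Suppose a strategy has $R\le P\,cT^*$ on $\mathcal U$. We may assume $1\le P\le\log L$. Take
$$\pi_0=L^{-a''-1/2},\qquad \pi_j=P\pi_0/D_j,\qquad T=L/\pi_0,\qquad t=\lfloor2T\rfloor.$$
These anomalies lie in $\mathcal U$, and each has $R\le cT\to0$. Hence $P_e\to0$ and $\mathbf P(\tau>t)\le\frac12$.

The error terms in Lemma 3 vanish uniformly, because $\pi_j$ and $\epsilon_{g_j}=O(\sqrt{D_j})$ are polynomially small in $L$, while $\pi_jD_jt/L\le2\log L$. Thus $H_j(t)\ge\log2-o(1)$ for every $j$. By (13) and (14), $\sum_jH_j(t)\le CP$. It follows that $P=\Omega(J)$. ∎

### E. Proof of Theorem 3

Let $\mathbf P_0$ be the law under which all cells are normal and the oracle reports an independent copy of the chain. Up to time $t=\lfloor uT^*\rfloor$, the divergence $D(\mathbf P_0\|\mathbf P_m)$ equals $D$ times the expected number of probes of cell $m$ made in state 1. Its average over $m$ is at most $DK\pi t/M\le u$.

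Let $A_m$ be the event that $m$ is declared by time $t$, and put
$$x=\frac1M\sum_m\mathbf P_0(A_m)\le\frac1M,\qquad y=\frac1M\sum_m\mathbf P_m(A_m).$$
By data processing and convexity,
$$u\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge(1-x)\log\frac1{1-y}-o(1).$$
Hence $\mathbf P(\tau>uT^*)+P_e\ge1-y\ge e^{-u}-o(1)$.

Along any subsequence on which $R/(cT^*)$ is bounded, $P_e\to0$. Integrating over $u$ with Fatou's lemma gives $\liminf\mathbf E\tau/T^*\ge1$ along that subsequence, which proves the theorem. ∎
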